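# One Actor Step per Learned Model: An Exponential Lower Bound and a Sharp Threshold for Actor–Critic in Low-Rank MDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

Actor–critic methods usually improve the policy by one small step each time the critic is refitted. The optimistic actor–critic (Opt-AC) of Huang et al. (2026) for low-rank Markov decision processes (MDPs) instead rebuilds the whole policy in every learned model. Its authors leave open whether one mirror-descent step would give the same guarantee.

We show that it would not. On a four-state MDP of rank three, with exact oracles, mirror descent needs $\exp(\Omega(H))$ episodes for every step size, where $H$ is the horizon. The cause is representation learning: with known features, the same algorithm is polynomial. We then determine how much entropy regularization removes the obstacle. With entropy weight $p/k$ at iteration $k$, the complexity at constant relative accuracy is $\exp(\Theta(H/(p+1)))$ up to polynomial factors. At $p=8H$, one actor step per model finds an $\epsilon$-optimal policy in $\tilde O(H^5d^2A^2\log|\Theta|/\epsilon^2)$ episodes. Finally, this is the exact worst-case rate of Opt-AC itself, so its published bound improves by a factor of $d$ and no further.

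## 1 Introduction

In a low-rank MDP, the transition kernel factors through unknown $d$-dimensional features. The agent has to learn these features while using them to explore. Provable algorithms do so by fitting a model, adding a bonus computed from the fitted features, and optimizing the policy in that model.

Huang et al. (2026) ask how cheap the last step can be. Their algorithm, Opt-AC, replaces the planning oracle with truncated policy evaluation. It still makes a full backward pass of greedy improvements in each fitted model, whereas practical methods, including the one in their experiments, keep one actor and update it incrementally. After their Theorem 5.2, they leave open a guarantee of the same order for a single update per iteration, such as

$$\pi_{k+1}\propto\pi_k\exp(\eta\hat Q_k).$$

The known difficulty is that a critic built on learned features is optimistic only on average, while the usual analysis of mirror descent needs optimism at every state (Zhao et al., 2023). It has been unclear whether this is only a limitation of the analysis. We therefore ask:

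> *Can an actor that takes one step per learned model explore efficiently, and what must that step look like?*

Our contributions are as follows.

- **Lower Bound.** The update above needs exponentially many episodes in $H$. This holds for every step size and every bonus coefficient $\alpha\ge1$, with exact likelihood maximization and an exact critic.
- **Sharp Threshold.** With entropy weight $p/k$, we prove upper and lower bounds with the same exponent $\Theta(H/(p+1))$.
- **Sample Complexity.** With $p=8H$, one step per model gives a bound smaller than that of Huang et al. by a factor of $d$. The model may change after every episode.
- **Exact Rate of Opt-AC.** The same improvement holds for the original backward actor, and an example shows that it is the best possible for that algorithm.

| Algorithm | Work per learned model | Episodes |
|---|---|---|
| Opt-AC (Huang et al., 2026) | backward pass | $\tilde O(H^5d^3A^2\beta/\epsilon^2)$ |
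| Opt-AC (Theorem 6.1) | backward pass | $\tilde\Theta(H^5d^2A^2\beta/\epsilon^2)$ |
| Mirror descent, known features (Proposition 5.4) | one step | $\tilde O(H^5d^2A^2\beta/\epsilon^2)$ |
| Mirror descent (Corollary 5.3) | one step | $\exp(\Theta(H))$ |
| Entropy weight $p/k$ (Corollary 5.3) | one step | $\exp(\Theta(H/(p+1)))$ |
| Entropy weight $8H/k$ (Theorem 5.2) | one step | $\tilde O(H^5d^2A^2\beta/\epsilon^2)$ |

*Table 1. Here $A$ is the number of actions and $\beta$ is logarithmic in the size of the model class. The exponential entries are for $\epsilon=H/500$ and omit polynomial factors.*

## 2 Related Work

**Low-Rank MDPs.** FLAMBE (Agarwal et al., 2020), Rep-UCB (Uehara et al., 2022) and RAFFLE (Cheng et al., 2023) combine maximum likelihood with planning. Huang and Cheng (2026) obtain near-minimax rates, linear in $dA$, with a different bonus and full planning in each fitted model. Their rates are better than the polynomial rates in Table 1, but do not cover incremental actors. Their algorithm uses a test-function radius and a first uncertainty mark in the fitted model. Our analysis uses related objects in the true model, where they are monotone across iterations.

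The closest policy optimization result is POLO (Zhao et al., 2023). It identifies the lack of pointwise optimism and avoids it by freezing the model over epochs and restarting the actor. It does not show that an unrestarted actor fails.

**Optimistic Policy Optimization.** Mirror descent is efficient with pointwise optimistic critics (Cai et al., 2020; Shani et al., 2020). For linear MDPs, Cassel and Rosenberg (2024) analyze a contracted process that loses mass at uncertain states, as our stopped comparator does. Tan et al. (2025) handle general function classes using constrained optimization and policy resets.

**Slow Convergence and Step Sizes.** Li et al. (2021) prove an exponential lower bound for vanilla softmax policy gradient, on instances that natural policy gradient solves quickly. Our lower bound applies to the natural update. The weights in our upper bound, and the way we sum them, come from optimistic Q-learning (Jin et al., 2018) and V-learning (Bai et al., 2020). There they discount stale bootstrap targets, while here the critic is recomputed at every iteration. Our example can also be read as a provable case of the primacy bias observed by Nikishin et al. (2022).

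## 3 Problem Setting

**Notation.** We write $x=(s,a)$, let $\mathtt u$ be the uniform distribution on actions, and set $U_h=H-h+1$. For a kernel $\mathcal T$, let $\mathcal Tg(x)=\mathbb E_{s'\sim\mathcal T(\cdot|x)}[g(s')]$. The symbol $\lesssim$ hides absolute constants, and $\tilde O$ also hides logarithms.

### 3.1 RL Formulation

The MDP has horizon $H\ge2$, $A\ge2$ actions and a fixed initial state $s_1$. The agent is given a finite class $\Theta$ containing the true model $\theta^\star$. Each $\theta\in\Theta$ specifies probability kernels

$$\mathcal T_{\theta,h}(s'|x)=\langle\phi_{\theta,h}(x),\mu_{\theta,h}(s')\rangle,\qquad h<H,$$

with features in $\mathbb R^d$. They satisfy $\|\phi_{\theta,h}\|_2\le1$ and $\|\int\mu_{\theta,h}g\|_2\le\sqrt d$ for all $g:\mathcal S\to[0,1]$. The transition after step $H$ is a known dummy transition.

Rewards are known and lie in $[0,1/2]$. Rewards in $[0,1]$ can be halved first, at the cost of a factor of two in $\epsilon$. We keep the caps $U_h$ of Opt-AC, and our upper bounds use the resulting room between true values and caps.

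Let $\mathcal T_h$ be the true kernel, $d^\pi_h$ the true law of $s_h$ under $\pi$, and $\pi^\star$ a deterministic optimal policy. For iterates $\pi_k$, define

$$\Delta_k=V^\star_1(s_1)-V^{\pi_k}_1(s_1),\qquad K_\epsilon=\min\{k:\Delta_k\le\epsilon\}.$$

### 3.2 Optimization Oracles

The **likelihood oracle** returns a model whose total log-likelihood is within $\beta$ of the maximum.

The **truncated evaluation oracle** returns $\hat Q_{k,h}\in[0,U_h]$ with $\mathbb E_\rho|\hat Q_{k,h}-\bar Q_{k,h}|\le\tau$, where $\bar Q_{k,h}$ is defined in (1) below.

Our upper bounds assume $d_h^{\pi^\star}\times\mathtt u\le C\rho$ for all $h$. Huang et al. impose this condition in the learned models, while we impose it in the true model. If the critic is exact, no coverage is needed and we read $C\tau$ as $0$. Our lower bounds use exact oracles.

## 4 Algorithm: Opt-AC with a One-Step Actor

The policy $\pi_1$ is uniform. Iteration $k$ has four parts. The first three follow Opt-AC.

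**Representation Learning.** A *window* at step $h<H$ is a segment $(s_h,a_h,s_{h+1},a_{h+1},s_{h+2})$, and its *start* is $(s_h,a_h)$. The likelihood oracle fits $\hat\theta_k$ to all earlier windows, conditionally on their starts. Write $\hat{\mathcal T}_{k,h}$ and $\hat\phi_{k,h}$ for its kernels and features.

**Optimistic Critic.** Let $\mathcal D_{k,h}$ be the multiset of earlier window starts at step $h$. Define

$$\Lambda_{k,h}=\lambda I+\sum_{x\in\mathcal D_{k,h}}\hat\phi_{k,h}(x)\hat\phi_{k,h}(x)^\top,\qquad b_{k,h}(x)=\min\{1,\alpha\|\hat\phi_{k,h}(x)\|_{\Lambda_{k,h}^{-1}}\},$$

with $b_{k,H}=0$. The evaluation oracle estimates

$$\bar Q_{k,h}=\min\{U_h,\ r_h+3Hb_{k,h}+\hat{\mathcal T}_{k,h}\bar V_{k,h+1}\},\qquad \bar V_{k,h}=\langle\pi_{k,h},\bar Q_{k,h}\rangle, \tag{1}$$

where $\bar V_{k,H+1}=0$.

**Exploratory Data.** For each $h$ in a set $J_k$, run an independent episode that follows $\pi_k$ before step $h$ and acts uniformly at steps $h$ and $h+1$. Record its window at step $h$.

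In *full sampling*, as in Opt-AC, $J_k=[H-1]$. In *single sampling*, $J_k$ is one uniformly random step. Let $\sigma=\mathbb P(h\in J_k)$, which is $1$ or $1/(H-1)$ respectively.

**Actor Update.** At each state, maximize

$$\eta_k\langle\pi,\hat Q_{k,h}\rangle-\mathtt D_{\rm KL}(\pi\|\pi_{k,h})-\gamma_k\mathtt D_{\rm KL}(\pi\|\mathtt u),$$

where $\eta_k>0$ and $\gamma_k\ge0$. The maximizer is $\pi_{k+1,h}\propto(\pi_{k,h}e^{\eta_k\hat Q_{k,h}})^{1/(1+\gamma_k)}$. Equivalently,

$$\pi_{k,h}\propto\exp\Big(\frac1{v_k}\sum_{n<k}v_n\eta_n\hat Q_{n,h}\Big),\qquad v_k=\prod_{i<k}(1+\gamma_i). \tag{2}$$

For an integer $p\ge0$, the **$p$-actor** uses $\gamma_k=p/k$ and a constant step size $\eta$. The $0$-actor is the update proposed by Huang et al.

## 5 Theoretical Results

The results in this section hold for both sampling schemes. Let $G=\max_{m\le n\le K}\eta_n/\eta_m$, so that $G=1$ for non-increasing step sizes.

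**Theorem 5.1 (Lower Bound).** *There is an absolute constant $c>0$ with the following property. For every $H$, there are an MDP with four states, $A=2$ and $d=3$, a class of $H-1$ models sharing the same $\mu$, and an exact likelihood oracle, such that for all $\alpha\ge1$ and $\lambda\in(0,1]$, the algorithm with an exact critic satisfies*

$$\mathbb P\big(\Delta_k>H/500\ \text{ for all }k\le K\big)\ge0.9$$

*in each of the following cases:*

1. *$\gamma_k\equiv0$, the step sizes are arbitrary, and $\log(KHG)\le cH$;*
2. *the actor is a $p$-actor with any $\eta$, and $(p+1)\log(KH)\le cH$;*
3. *both schedules are arbitrary, and $\log(KHG)+\sum_{k<K}\gamma_k\le cH/\log(KH)$.*

The conclusion covers every iterate, and hence every mixture of iterates. It does not depend on how likelihood ties are broken (Remark A.2). Case 3 shows that if $K$ and $G$ are polynomial in $H$, any successful schedule has total entropy weight $\Omega(H/\log H)$.

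In the example, one action is better than the other under every policy. At steps not yet reached, however, the fitted model maps that action to the feature of a well-explored state with no reward. The bonus is therefore small, and the actor accumulates evidence against the action. New data correct the model only a few steps ahead. Undoing the accumulated evidence then takes a constant fraction of the time already spent, during which evidence keeps accumulating at deeper steps. The proof is in Appendix A.

For the upper bounds, fix $\epsilon\in(0,H]$ and $\delta\in(0,1)$, and set

$$\beta\ge\log\frac{2H|\Theta|}{\delta},\quad\lambda=\frac1d,\quad\alpha=c_0\sqrt{A\beta},\quad\eta=\frac{\epsilon}{2H^3},\quad C\tau\le\frac{\epsilon}{16AH}, \tag{3}$$

where $c_0\ge320$ is an absolute constant.

**Theorem 5.2 (Sample Complexity).** *Under (3), the following hold with probability at least $1-\delta$.*

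1. *For any $p\ge0$, the $p$-actor satisfies*
$$K_\epsilon\le\tilde O\Big(\frac{(p+1)^2H^5d^2A^2\beta}{\epsilon^2}\Big)\cdot\Big(1+\frac H\epsilon\Big)^{9H/(p+1)}.$$
2. *For $p=8H$, the uniform mixture of $\pi_1,\dots,\pi_K$ is $\epsilon$-optimal for a choice of*
$$K=\tilde O\Big(\frac{H^4d^2A^2\beta}{\sigma\epsilon^2}+\frac{H^5}{\epsilon^2}\Big).$$

With single sampling, part 2 uses $\tilde O(H^5d^2A^2\beta/\epsilon^2)$ episodes. Full sampling adds a term $\tilde O(H^6/\epsilon^2)$.

The proof, in Appendix B, compares the actor with the optimal policy *stopped when it leaves the explored region*. Stopping earns a surplus of optimism. Old critics may be wrong where the region has since grown, but their error is at most $O(H)$ times the decrease in that surplus. When $p$ is of order $H$, the surplus pays for this error.

Case 2 of Theorem 5.1 and part 1 of Theorem 5.2 together give the threshold.

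**Corollary 5.3 (Sharp Threshold).** *Let $\epsilon=H/500$ and $0\le p\le8H$. With the best step size and constant confidence, the worst-case value of $K_\epsilon$ for the $p$-actor is $\exp(\Theta(H/(p+1)))$, up to factors polynomial in $H,d,A$ and $\log|\Theta|$.*

In the hard class, $\mu$ is known and $\phi$ is unknown. If the roles are reversed, the standard argument applies and no regularization is needed.

**Proposition 5.4 (Known Features).** *Suppose all models share the same $\phi$. Under (3), with probability at least $1-\delta$, the uniform mixture of the $0$-actor's iterates is $\epsilon$-optimal after $\tilde O(H^5d^2A^2\beta/\epsilon^2)$ episodes.*

## 6 Results for the Backward Actor

The original Opt-AC uses full sampling and makes $\pi_{k,h}$ greedy for $\hat Q_{k,h}$, in the order $h=H,\dots,1$. Huang et al. bound its statistical error by $\tilde O(H^2d^{3/2}A\sqrt{\beta/K})$. We determine the correct order.

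**Theorem 6.1 (Exact Rate of Opt-AC).**

1. *With $\beta,\lambda,\alpha$ as in (3), with probability at least $1-\delta$,*
$$\frac1K\sum_{k\le K}\Delta_k\lesssim H^2dA\sqrt{\beta/K}\,\log(2K)+HCA\tau.$$
2. *Let $d\ge400$, $H\ge2\log_2d+4$, $\alpha\ge1$, $\lambda\in(0,1]$ and $K\ge H^4d^2A\alpha^2$. There are an MDP, a class of at most $d$ models and exact oracles such that, with probability at least $0.9$,*
$$\frac1K\sum_{k\le K}\Delta_k\ge\frac1{64}H^2d\,\alpha\sqrt{A/K}.$$

For the prescribed $\alpha\asymp\sqrt{A\beta}$, the bounds match up to a logarithm. The factor of $d$ is saved by using the monotonicity of each candidate's bonus in place of a covering argument over matrices.

Part 2 concerns this algorithm with its prescribed bonus, and is not an information-theoretic bound. Its oracle chooses adversarially among factorizations of the true kernel, which the guarantee of Huang et al. permits. The proof is in Appendix E.

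## 7 Conclusion

Learned features can make a mirror-descent actor exponentially slow, even with an exact on-policy critic. An entropy weight of order $H/k$ restores the exact rate of the backward actor, and we have determined the cost of every smaller weight $p/k$ at constant relative accuracy.

Two cases remain open. Our lower bound does not cover step sizes that grow by a factor exponential in $H$. Our upper bound for the $p$-actor does not cover true values that reach the caps, which is why we halve the rewards.

## Appendix A. Lower Bound for One-Step Actors

Each case of Theorem 5.1 implies $\log(KH)\le cH$ up to a constant factor. By taking $c$ small, we may therefore assume that $H$ is large.

**The instance.** The states are $s_1,\mathsf{hi},\mathsf{mid},\mathsf{lo}$, with rewards $0,\frac12,\frac14,0$. The actions are *stay* and *quit*.

- From $s_1$, both actions lead to $\mathsf{hi}$ with probability $1/50$, and otherwise to $\mathsf{lo}$.
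- The states $\mathsf{mid}$ and $\mathsf{lo}$ are absorbing.
- Quitting at $\mathsf{hi}$ leads to $\mathsf{mid}$.
- In model $\theta_j$, for $2\le j\le H$, staying at $\mathsf{hi}$ at step $h$ leads to $\mathsf{hi}$ if $h<j$, and to $\mathsf{lo}$ if $h\ge j$.

The true model is $\theta_H$. The feature $\phi(x)\in\mathbb R^3$ is the next-state distribution, and $\mu$ maps $\mathsf{hi},\mathsf{mid},\mathsf{lo}$ to the standard basis. The normalization conditions hold.

Let $j_k$ be the smallest $j\ge2$ such that no transition from $(\mathsf{hi},\text{stay})$ at a step in $[j,H-1]$ was recorded before iteration $k$. This sequence is non-decreasing. Models with $j<j_k$ have likelihood zero, and all others have equal likelihood. The oracle returns $\theta_{j_k}$.

Let $N_0=(3H\alpha)^2$ and $t_k=\sigma(k-1)$. Let $k_0$ be the first $k$ with $t_k\ge4N_0$, so that $t_{k_0}\le5N_0$. Define

$$g_{k,h}=\bar Q_{k,h}(\mathsf{hi},\text{quit})-\bar Q_{k,h}(\mathsf{hi},\text{stay}).$$

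We always have $g_{k,h}\ge-H$.

**Lemma A.1 (Critic signals).** *With probability at least $0.99$, for all $k\le K$ and $2\le h\le H/2$:*

1. *if $k<k_0$, then $g_{k,h}\ge0$;*
2. *if $k\ge k_0$ and $h\ge j_k$, then $g_{k,h}\ge H/10$.*

*Proof.* For $2\le h<H$, consider the step-$h$ windows collected before iteration $k$. Let $I_{k,h}$ count those whose episode has $s_2=\mathsf{hi}$, and let $O_{k,h}$ count the others. These counts are binomial with means $t_k/50$ and $49t_k/50$, whatever the policies.

Since $t_{k_0}\ge36H^2$, Chernoff bounds give

$$I_{k,h}\le t_k/25,\qquad O_{k,h}\ge t_k/2$$

for all $h$ and all $k_0\le k<k_0+K$, except with probability $2KHe^{-H^2/5}\le0.01$.

At these steps the Gram matrices are diagonal. A basis feature seen $N$ times has scaled bonus $3Hb=\min\{3H,\sqrt{N_0/(\lambda+N)}\}$. Let $B_h^{\rm mid}$ and $B_h^{\rm lo}$ be the scaled bonuses of the features leading to $\mathsf{mid}$ and $\mathsf{lo}$. In every model, the first feature has count at most $I_{k,h}$ and the second has count at least $O_{k,h}$.

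Suppose $k<k_0$. Then $\lambda+I_{k,h}\le1+N_0/5\le N_0/4$, so $B_h^{\rm mid}\ge2$. Backward induction gives $\bar V_{k,h}(\mathsf{mid})=U_h$ for $2\le h<H$. Quitting therefore attains the cap, which proves claim 1.

Suppose $k\ge k_0$. Then $B_h^{\rm lo}\le\min\{3/4,B_h^{\rm mid}\}$. Backward induction from $h=H$ gives

$$\bar V_{k,h}(\mathsf{lo})\le\tfrac34U_h,\qquad \bar V_{k,h}(\mathsf{mid})\ge\bar V_{k,h}(\mathsf{lo})+\tfrac14U_h.$$

The first inequality ensures that the cap does not affect the second. We have $\bar Q_{k,h}(\mathsf{hi},\text{quit})\ge\bar V_{k,h}(\mathsf{mid})$. If $h\ge j_k$, we also have $\bar Q_{k,h}(\mathsf{hi},\text{stay})\le\frac12+\bar V_{k,h}(\mathsf{lo})$. Hence $g_{k,h}\ge U_h/4-1/2\ge H/10$. ∎

**Proof of Theorem 5.1.** Work on the event of Lemma A.1, and let $\ell=\log(100KH)$.

**Step 1: The data extend only slightly beyond the policy's reach.** Let $R_k$ be the smallest $h\in[2,H/2]$ such that

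$$\prod_{i=2}^h\pi_{k,i}(\text{stay}\,|\,\mathsf{hi})\le e^{-\ell},$$

with $R_k=\infty$ if there is none. There are at most $KH$ episodes. So with probability at least $0.99$, no episode of any iteration $k\le K$ stays at $\mathsf{hi}$ at all steps $2,\dots,R_k$ while following $\pi_k$.

A recorded stay at step $h$ requires $\pi_k$ to have stayed at steps $2,\dots,h-2$. On this event, therefore,

$$j_{k+1}\le\max\{j_k,R_k+2\}. \tag{4}$$

**Step 2: Old signals dominate recent ones.** Define

$$S_k=\sum_{k_0\le n<k}v_n\eta_n,\qquad Y_k=HS_k/v_k.$$

By (2), $\pi_{k,h}(\text{stay}\,|\,\mathsf{hi})=1/(1+e^{y_{k,h}})$, where $y_{k,h}=v_k^{-1}\sum_{n<k}v_n\eta_ng_{n,h}$. Lemma A.1 gives $y_{k,h}\ge-Y_k$ for $2\le h\le H/2$.

Now suppose $m\le k$, $S_k\le1.05S_m$ and $j_m\le h\le H/2$. Every $n<m$ has $j_n\le h$, so

$$y_{k,h}\ge\frac H{v_k}\Big(\frac{S_m}{10}-(S_k-S_m)\Big)\ge\frac{HS_m}{20v_k}\ge\frac{Y_k}{21}. \tag{5}$$

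**Step 3: The initial phase.** Let $k_1$ be the first $k$ with $Y_k>1$. For $k<k_1$, each probability of staying at a step $h\le H/2$ is at most $1/(1+e^{-1})\le e^{-1/4}$. Thus $R_k\le4\ell+2$, and (4) gives $j_{k_1}\le4\ell+4$. If there is no such $k_1\le K$, we can go directly to Step 5.

**Step 4: Each further advance multiplies $S_k$.** For $i\ge0$, let epoch $i$ consist of the $k\in[k_1,K]$ with

$$1.05^i\le S_k/S_{k_1}<1.05^{i+1}.$$

We have $S_{k_1}\ge\eta_{k_0}$ and $S_K\le Kv_KG\eta_{k_0}$. The number of epochs is therefore at most $L=1+21\log(Kv_KG)$.

In cases 1 and 2, the ratio $Y_k^{p+1}/S_k$ is non-decreasing for $k>k_0$, where $p=0$ in case 1. For $p=0$ it is constant. For a $p$-actor, induction gives $\sum_{n<k}v_n=v_k(k-1)/(p+1)$. The ratio is then proportional to

$$\frac{(k-1)^p}{v_k}\Big(1-\frac{\sum_{n<k_0}v_n}{\sum_{n<k}v_n}\Big)^p.$$

Both factors are non-decreasing, the first because $(1+\frac1{k-1})^p\ge1+\frac pk$. Hence $Y_k\ge1.05^{i/(p+1)}$ throughout epoch $i$.

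Let $m$ be the first iteration of a nonempty epoch $i$. By (5), every $k$ in that epoch satisfies

$$R_k\le j_m+21\ell\cdot1.05^{-i/(p+1)},$$

provided the right side is at most $H/2$. By (4), the epoch increases $j$ by at most $2+21\ell\cdot1.05^{-i/(p+1)}$. Induction over epochs bounds every $R_k$ by

$$4\ell+4+2L+21\ell\sum_{i\ge0}1.05^{-i/(p+1)}\ \lesssim\ (p+1)\log(KH)+\log G,$$

provided the left side is at most $H/2$. Here we used $v_K\le K^p$. The proviso holds in cases 1 and 2 for small $c$.

In case 3, (5) shows that the probabilities of staying are at most $1/2$ at steps $j_m\le h\le H/2$. Each epoch then increases $j$ by at most $2\ell+2$. Since $\log v_K\le\sum_{k<K}\gamma_k$, we obtain

$$R_k\le4\ell+4+L(2\ell+2)\le H/2$$

for small $c$.

**Step 5: The value gap.** We have shown that $R_k\le H/2$ for all $k\le K$. Given $s_2=\mathsf{hi}$, the policy $\pi_k$ thus quits by step $H/2$ with probability at least $0.99$. It then loses $1/4$ at each of at least $H/2$ steps. Therefore $\Delta_k\ge\frac{0.99}{50}\cdot\frac H8>\frac H{500}$. The two events used hold together with probability at least $0.98$. ∎

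**Remark A.2 (Ties).** Modify $\theta_j$ by mixing its first transition with a jump to $\mathsf{mid}$ of probability $j/(100KH^2)$. With probability at least $0.99$, no jump occurs during the run. Then $\theta_{j_k}$ is the *unique* likelihood maximizer once a step-1 window has been recorded. This happens before iteration $k_0$, except with probability $e^{-4N_0}$. The proof uses the oracle's choice only for $k\ge k_0$. Theorem 5.1 therefore holds on the modified class for every exact likelihood oracle.

## Appendix B. Sample Complexity

**Notation.** Let $f_{k,h}(x)$ be the total variation distance between $\hat{\mathcal T}_{k,h}(\cdot|x)$ and $\mathcal T_h(\cdot|x)$, with $f_{k,H}=0$. Define

$$e_{k,h}(s)=\min\{1,8\max_af_{k,h}(s,a)\},\qquad m_{n,h}=d_h^{\pi_n}\times\mathtt u,$$

$$\xi_k=2He_{k,1}(s_1)+\sum_{h<H}\mathbb E^{\pi_k}[3Hb_{k,h}+Hf_{k,h}].$$

All expectations over trajectories are in the true model.

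**Lemma B.1 (Good event).** *With probability at least $1-\delta$, for all $k\ge1$ and $h<H$,*

$$\sum_{x\in\mathcal D_{k,h}}f_{k,h}(x)^2\le3\beta,\qquad\sum_{x\in\mathcal D_{k,h}}\mathcal T_h[e_{k,h+1}^2](x)\le768A\beta, \tag{6}$$

$$\sigma\sum_{n<k}\mathbb E_{m_{n,h}}[f_{k,h}^2+b_{k,h}^2]\le5\beta+4\alpha^2d\log k. \tag{7}$$

The lemma is proved in Appendix D, for any actor. We assume its event from now on. Appendix C derives two consequences.

First, there are functions $q_{k,h}(x)\in[0,1]$, non-increasing in $k$ and with $q_{k,H}=0$, such that

$$q_{k,h}(s,a)\le b_{k,h}(s,a)+e_{k,h}(s),\qquad \mathcal T_he_{k,h+1}\le q_{k,h}/8\ \text{ wherever }q_{k,h}<1. \tag{8}$$

Second, for every $n$,

$$\Xi_n:=\sum_{k\le n}\xi_k\lesssim H^2dA\sqrt{\beta n/\sigma}\,\log(2n). \tag{9}$$

**The stopped comparator.** Fix the entire run of the algorithm. Draw a fresh trajectory $(x_h)$ of $\pi^\star$ and independent uniform variables $\omega_h\in(0,1)$. Let $\zeta_k$ be the first $h$ with $\omega_h\le q_{k,h}(x_h)$, or $H+1$ if there is none. Set

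$$\Psi_k=\mathbb E[H+1-\zeta_k]\in[0,H],\qquad\nu_{n,h}[g]=\mathbb E[\mathbf 1\{\zeta_n\ge h\}\,g(x_h)].$$

For $k\le n$ we have $\zeta_k\le\zeta_n$, so $\Psi_k$ is non-increasing in $k$. For functions $g$ of the state, the definitions give

$$\nu_{n,h+1}[g]=\nu_{n,h}[(1-q_{n,h})\mathcal T_hg],\qquad\Psi_n=\sum_hU_h\nu_{n,h}[q_{n,h}]. \tag{10}$$

The event $\{\zeta_n\ge h,\ q_{n,h}(x_h)<\omega_h\le q_{k,h}(x_h)\}$ implies $\zeta_k\le h<\zeta_n$. Summing over $h$ gives

$$\sum_h\nu_{n,h}[q_{k,h}-q_{n,h}]\le\mathbb E[\zeta_n-\zeta_k]=\Psi_k-\Psi_n. \tag{11}$$

The next lemma compares all past critics along the same measures $\nu_{n,h}$.

**Lemma B.2 (Stopped comparison).** *For any actor and all $k\le n$,*

$$\Delta_k+\tfrac14\Psi_n\le2H(\Psi_k-\Psi_n)+\xi_k+HCA\tau+\sum_h\nu_{n,h}\big[\langle\hat Q_{k,h},\pi_h^\star-\pi_{k,h}\rangle\big].$$

*Proof.* Fix $h$. Write $q=q_{n,h}$ and $y=r_h+\mathcal T_h\bar V_{k,h+1}\in[0,U_h]$. We have

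$$\hat{\mathcal T}_{k,h}\bar V_{k,h+1}\ge\mathcal T_h\bar V_{k,h+1}-U_he_{k,h}.$$

By (8) and $q\le q_{k,h}$, we also have $3Hb_{k,h}\ge U_h(q-e_{k,h})$. Substituting both into (1),

$$\bar Q_{k,h}\ge\min\{U_h,y+qU_h\}-2U_he_{k,h}\ge(1-q)y+qU_h-2U_he_{k,h}.$$

Since rewards are at most $1/2$,

$$Q_h^\star\le(1-q)(r_h+\mathcal T_hV_{h+1}^\star)+qU_h/2.$$

Let $D_h=V_h^\star-\bar V_{k,h}$. Evaluating these bounds at the action of $\pi^\star$ gives

$$D_h\le\langle\bar Q_{k,h},\pi_h^\star-\pi_{k,h}\rangle+(1-q)\mathcal T_hD_{h+1}-\tfrac12qU_h+2U_he_{k,h}.$$

Apply $\nu_{n,h}$ and sum over $h$. By (10),

$$D_1(s_1)\le\sum_h\nu_{n,h}[\langle\bar Q_{k,h},\pi_h^\star-\pi_{k,h}\rangle]-\tfrac12\Psi_n+2\sum_hU_h\nu_{n,h}[e_{k,h}]. \tag{12}$$

For $h<H$, we claim that

$$(1-q_{n,h})\mathcal T_he_{k,h+1}\le\tfrac18q_{n,h}+(q_{k,h}-q_{n,h}).$$

Where $q_{k,h}<1$, this follows from (8). Where $q_{k,h}=1$, the left side is at most $1-q_{n,h}=q_{k,h}-q_{n,h}$. By (10) and (11), the last term of (12) is therefore at most

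$$2He_{k,1}(s_1)+\tfrac14\Psi_n+2H(\Psi_k-\Psi_n).$$

The state marginal of $\nu_{n,h}$ is dominated by $d_h^{\pi^\star}$. So replacing $\bar Q$ by $\hat Q$ in (12) costs at most $CA\tau$ per step.

Finally, (1) gives $\bar Q_{k,h}\le r_h+\mathcal T_h\bar V_{k,h+1}+3Hb_{k,h}+Hf_{k,h}$. Unrolling along $\pi_k$ yields

$$\bar V_{k,1}(s_1)-V_1^{\pi_k}(s_1)\le\xi_k-2He_{k,1}(s_1).$$

Adding this to (12) proves the lemma. ∎

For the $p$-actor, let $w_{n,k}=v_k/\sum_{i\le n}v_i$ for $k\le n$. Induction gives $\sum_{i\le n}v_i=v_n(n+p)/(p+1)$. For $p\ge1$, the reciprocal of this sum equals $(1+1/p)(1/v_n-1/v_{n+1})$. Hence

$$w_{n,k}\le w_{n,n}=\frac{p+1}{n+p},\qquad\sum_{n=k}^Nw_{n,k}=\Big(1+\frac1p\Big)\Big(1-\frac{v_k}{v_{N+1}}\Big), \tag{13}$$

where the second identity requires $p\ge1$.

**Lemma B.3 (Weighted regret).** *At every state and step, the $p$-actor satisfies*

$$\sum_{k\le n}w_{n,k}\langle\hat Q_{k,h},\pi_h^\star-\pi_{k,h}\rangle\le\frac{w_{n,n}\log A}{\eta}+\frac{\eta H^2}8.$$

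*Proof.* This is the standard exponential-weights argument. Let $P_k=\sum_{i\le k}v_i\hat Q_{i,h}(s,\cdot)$, and let $\Phi(t,P)=t\log\mathbb E_{a\sim\mathtt u}e^{P(a)/t}$. The function $\Phi$ is non-increasing in $t$. By (2) and Hoeffding's lemma,

$$\Phi(v_k/\eta,P_k)-\Phi(v_k/\eta,P_{k-1})\le v_k\big(\langle\pi_{k,h},\hat Q_{k,h}\rangle+\eta H^2/8\big).$$

Since $v_k$ is non-decreasing, the left sides sum to at least

$$\Phi(v_n/\eta,P_n)\ge\max_aP_n(a)-(v_n/\eta)\log A.$$

Dividing by $\sum_{k\le n}v_k$ proves the claim. ∎

**Proof of Theorem 5.2.** Average Lemma B.2 over $k$ with weights $w_{n,k}$. The measures $\nu_{n,h}$ do not depend on $k$, so Lemma B.3 applies inside them. With $M_n=\sum_kw_{n,k}\Psi_k$ and the parameters (3), we obtain

$$\sum_{k\le n}w_{n,k}\Delta_k+\big(2H+\tfrac14\big)\Psi_n\le2HM_n+Z_n, \tag{14}$$

where

$$Z_n=\sum_{k\le n}w_{n,k}\xi_k+\frac{2H^4w_{n,n}\log A}{\epsilon}+\frac\epsilon8.$$

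*Part 1.* By (9) and (13), there is $n_0=\tilde O((p+1)^2H^5d^2A^2\beta/\epsilon^2)$ such that $Z_n\le\epsilon/2$ for all $n\ge n_0$.

Suppose $\Delta_k>\epsilon$ for all $k\le K$. We have $M_n=M_{n-1}+w_{n,n}(\Psi_n-M_{n-1})\le M_{n-1}$. For $n_0<n\le K$, inequality (14) therefore gives $(8H+1)\Psi_n\le8HM_{n-1}-2\epsilon$. It follows that

$$M_n+2\epsilon\le\Big(1-\frac{w_{n,n}}{8H+1}\Big)(M_{n-1}+2\epsilon).$$

Iterating, and using $0\le M_n\le H$,

$$2\epsilon\le(H+2\epsilon)\Big(\frac{n_0+p+1}{K+p+1}\Big)^{(p+1)/(8H+1)}.$$

Thus $K+1\le(n_0+p+1)(1+H/\epsilon)^{9H/(p+1)}$, as claimed.

*Part 2.* For the analysis only, continue the run to iteration $2K$. Sum (14) over $n\le2K$. Since $p=8H$, (13) gives

$$2H\sum_{n\le2K}M_n\le\big(2H+\tfrac14\big)\sum_{n\le2K}\Psi_n,$$

so the potential terms can be dropped. For $k\le K$, we have $v_k/v_{2K+1}\le k/(2K+1)\le1/2$. The coefficient of each such $\Delta_k$ is then at least $1/2$, and

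$$\frac1K\sum_{k\le K}\Delta_k\le\frac2K\sum_{n\le2K}Z_n\le\frac{4\Xi_{2K}}K+O\Big(\frac{H^5\log A\,\log(2K)}{\epsilon K}\Big)+\frac\epsilon2.$$

By (9), this is at most $\epsilon$ for the stated $K$. ∎

**Proof of Proposition 5.4.** For $g:\mathcal S\to[0,1]$, we can write $(\hat{\mathcal T}_{k,h}-\mathcal T_h)g=\phi_h^\top w$ with $\|w\|_2\le2\sqrt d$. By (6), $\|w\|^2_{\Lambda_{k,h}}\le4+3\beta\le\alpha^2$. Cauchy–Schwarz and a supremum over $g$ give $f_{k,h}\le b_{k,h}$.

Hence $\bar Q_{k,h}\ge r_h+\mathcal T_h\bar V_{k,h+1}$ everywhere. Unrolling along $\pi^\star$ without stopping gives Lemma B.2 with $\Psi\equiv0$ and with $d_h^{\pi^\star}$ in place of $\nu_{n,h}$. Lemma B.3 with $p=0$ then yields $K^{-1}\sum_k\Delta_k\le Z_K$, and (9) completes the proof. ∎

## Appendix C. UCB Analysis

For $h<H$, define

$$\mathcal G_{k,h}=\Big\{g:\mathcal S\to[0,1]\ :\sum_{x\in\mathcal D_{k,h}}(\mathcal T_hg(x))^2\le768A\beta\Big\},$$

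$$q_{k,h}(x)=\min\Big\{1,\ 8\sup_{g\in\mathcal G_{k,h}}\mathcal T_hg(x)\Big\}.$$

These definitions do not involve the fitted model. The sets $\mathcal G_{k,h}$ shrink as $k$ grows, so $q_{k,h}$ is non-increasing in $k$. It is measurable because it is a Lipschitz function of the true feature.

**Lemma C.1 (Model-independent uncertainty).** *On the good event, (8) holds.*

*Proof.* By (6) and Jensen's inequality, $e_{k,h+1}\in\mathcal G_{k,h}$. This gives the second inequality in (8).

For the first, take $g\in\mathcal G_{k,h}$ and write $\hat{\mathcal T}_{k,h}g=\hat\phi_{k,h}^\top w$ with $\|w\|_2\le\sqrt d$. Since $|\hat{\mathcal T}_{k,h}g-\mathcal T_hg|\le f_{k,h}$, (6) gives

$$\|w\|^2_{\Lambda_{k,h}}\le1+2\cdot768A\beta+6\beta\le1600A\beta\le(\alpha/8)^2.$$

Thus $8\mathcal T_hg\le\alpha\|\hat\phi_{k,h}\|_{\Lambda_{k,h}^{-1}}+8f_{k,h}$. Take the supremum over $g$, and use the subadditivity of $t\mapsto\min\{1,t\}$. ∎

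The next proof is the one-step-back argument of Uehara et al. (2022), in the form used by Huang et al. (2026, Lemma C.2).

**Lemma C.2 (Summation).** *On the good event, (9) holds.*

*Proof.* Fix $h<H$, and let $g_k$ be either $b_{k,h}$ or $f_{k,h}$. By (7), for $k\le n$ we have $\sum_{i<k}\mathbb E_{m_{i,h}}g_k^2\le B$, where $B=O(dA\beta\log(2n)/\sigma)$.

If $h=1$, then $\max_ag_k(s_1,a)^2\le AB/(k-1)$ for $k\ge2$. Hence $\sum_k\max_ag_k(s_1,a)\le1+2\sqrt{ABn}$. This also bounds $\frac18\sum_ke_{k,1}(s_1)$.

If $h\ge2$, let $\phi=\phi_{\theta^\star,h-1}(x_{h-1})$ and $W_k=I+\sum_{i<k}\mathbb E^{\pi_i}[\phi\phi^\top]$. Write $\mathcal T_{h-1}\langle\pi_{k,h},g_k\rangle=\phi^\top w_k$. Jensen's inequality and $\pi_{k,h}\le A\mathtt u$ give $\|w_k\|^2_{W_k}\le d+AB$.

Since $\mathbb E^{\pi_k}\|\phi\|^2_{W_k^{-1}}\le1$, this expectation is at most $2\log(\det W_{k+1}/\det W_k)$. By Cauchy–Schwarz,

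$$\sum_{k\le n}\mathbb E^{\pi_k}g_k\le\sqrt{(d+AB)\,n\cdot2d\log(1+n)}\lesssim dA\sqrt{\beta n/\sigma}\,\log(2n).$$

Multiplying by $O(H)$ and summing over $h$ proves (9). ∎

## Appendix D. MLE Analysis

**Proof of Lemma B.1.** We use Ville's inequality: a nonnegative supermartingale starting at $1$ ever exceeds $e^\beta$ with probability at most $e^{-\beta}$.

*Likelihood bounds.* This part follows Huang et al. (2026, Proposition D.1). Fix $\theta$. Let $p_\theta$ be its conditional law for a step-$h$ window starting at $x$, and let $z_h(x)=1-\int\sqrt{p_\theta p_{\theta^\star}}$. Let $L_k$ be the log-likelihood ratio of $\theta$ to $\theta^\star$ before iteration $k$.

Given its start, the square root of a window's likelihood ratio has mean $1-z_h(x)$. Using $1-t\le e^{-t}$, both

$$\exp\Big(\tfrac12L_k+\sum_h\sum_{x\in\mathcal D_{k,h}}z_h(x)\Big)\quad\text{and}\quad\exp\Big(\tfrac12L_k+\sigma\sum_h\sum_{n<k}\mathbb E_{m_{n,h}}z_h\Big)$$

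are supermartingales, under either sampling scheme. Apply Ville's inequality to them for every $\theta$. For $\theta=\hat\theta_k$ we have $L_k\ge-\beta$, so the term involving $z$ in each exponent is at most $3\beta/2$.

Let $\mathsf h(P,Q)=\|\sqrt P-\sqrt Q\|_2$. This metric dominates total variation and does not increase under marginalization. The triangle inequality gives

$$\mathsf h(P_XP_{Y|X},P_XQ_{Y|X})\le\mathsf h(P_{XY},Q_{XY})+\mathsf h(Q_X,P_X)\le2\,\mathsf h(P_{XY},Q_{XY}).$$

The two window laws have $\mathsf h^2=2z_h$. It follows that

$$f_{k,h}^2\le2z_h,\qquad\mathcal T_h\big[\mathbb E_{a\sim\mathtt u}f_{k,h+1}(\cdot,a)^2\big]\le8z_h.$$

Since $e_{k,h+1}^2\le64A\,\mathbb E_{\mathtt u}f_{k,h+1}^2$, we obtain (6). We also obtain the bound $3\beta$ on the $f^2$ part of (7).

*Bonus bound.* Fix $\theta$ and $h$. Let $y_n(x)$ be the squared bonus that iteration $n$ would use if it selected $\theta$. This function is determined before iteration $n$ samples, and it is non-increasing in $n$.

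Let $X_n\in[0,1]$ be its value at the step-$h$ window start of iteration $n$, or $0$ if $h\notin J_n$. The conditional mean of $X_n$ is $\bar X_n=\sigma\mathbb E_{m_{n,h}}y_n$. Because $e^{-t}\le1-t/2$ on $[0,1]$, the process $\exp\sum_{n<k}(\bar X_n/2-X_n)$ is a supermartingale. Monotonicity and Ville's inequality give

$$\sigma\sum_{n<k}\mathbb E_{m_{n,h}}y_k\le\sum_{n<k}\bar X_n\le2\sum_{n<k}X_n+2\beta.$$

The elliptical potential lemma (Abbasi-Yadkori et al., 2011, Lemma 11) states that vectors $\phi_i\in\mathbb R^d$ of norm at most one satisfy

$$\sum_{i\le N}\min\Big\{1,\ \phi_i^\top\Big(\lambda I+\sum_{j<i}\phi_j\phi_j^\top\Big)^{-1}\phi_i\Big\}\le2d\log\Big(1+\frac N{\lambda d}\Big).$$

Hence $\sum_{n<k}X_n\le2\alpha^2d\log k$. Taking $\theta=\hat\theta_k$ completes (7).

We used $(H+1)|\Theta|$ supermartingales, so the total failure probability is at most $\delta$. ∎

## Appendix E. Exact Rate of the Backward Actor

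**Proof of Theorem 6.1, part 1.** Apply Lemma B.2 with $n=k$. The policy $\pi_k$ is greedy for $\hat Q_k$, so the last sum is non-positive. Thus $\Delta_k\le\xi_k+HCA\tau$, and (9) gives the claim. ∎

The same rate holds under the coverage condition of Huang et al. Their Lemma B.4 implies $\Delta_k\le\xi_k+2HCA\tau$ on their good event, and (9) does not use coverage.

**Proof of Theorem 6.1, part 2.** Let $m$ be the largest power of two with $2m+1\le d$, so that $m\ge d/4\ge100$. Put $B=H\alpha m\sqrt{A/K}$, and note that $B\le1/H$.

**The instance.** Number the actions $1,\dots,A$.

- At $s_1$, an even action pays $HB/8$ and leads to an absorbing state $o$. All other rewards are zero.
- An odd action enters a binary tree. The parities of the next $\log_2m$ actions select a leaf $i\in[m]$.
- From the leaf onward, the state is $(i,c)$, where $c\in[m]$ is redrawn uniformly at every step.

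At least $H/2$ of the steps $h<H$ are such leaf steps.

The basic feature is the one-hot encoding of the next node, the next leaf, or $o$. It uses at most $m+1$ coordinates at each step. Model $\theta_i$ changes it only at the pairs $((i,c),1)$, which receive $m$ separate new coordinates. Each new coordinate emits the uniform law on $\{i\}\times[m]$. All $m$ models describe the true kernel, so all are exact likelihood maximizers.

By Chernoff bounds, the following hold together with probability at least $0.9$:

- at every step, at most $2K/A$ windows start with action $1$;
- at least $K/16$ of the first $\lfloor K/4\rfloor$ step-1 windows start with an even action.

**Odd actions look good.** Fix an iteration and a leaf step. At least half of the $m^2$ pairs $((i,c),1)$ have occurred at most $4K/(m^2A)$ times as window starts. In model $\theta_i$, such a pair has scaled bonus at least

$$\min\Big\{3H,\ \frac{3H\alpha}{\sqrt{1+4K/(m^2A)}}\Big\}\ge B.$$

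By averaging, some leaf $i$ has this property for at least half of its pairs $(h,c)$. The oracle returns that $\theta_i$.

The recursion (1) is monotone in the stage rewards, and stage rewards of at most $B\le1$ are never truncated. The policy that goes to leaf $i$ and then plays action $1$ thus has truncated value at least $HB/4$. The backward actor maximizes the truncated value, so $\bar Q_{k,1}(s_1,a)\ge HB/4$ for every odd $a$.

**Even actions are abandoned.** Suppose at least $K/4$ earlier policies chose an even action at $s_1$. The coordinate of $o$ then has count at least $K/16$ at step 1, and at least $K/4$ at each later step $h<H$. For even $a$,

$$\bar Q_{k,1}(s_1,a)\le\frac{HB}8+\frac{12H^2\alpha}{\sqrt K}=HB\Big(\frac18+\frac{12}{m\sqrt A}\Big)<\frac{HB}4.$$

So at most $K/4+1\le K/2$ policies choose an even action. Each of the others has $\Delta_k=HB/8$. The average gap is therefore at least

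$$\frac{HB}{16}\ge\frac1{64}H^2d\,\alpha\sqrt{A/K}.\qquad∎$$
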